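\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{{\rm E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\qed}{\hfill$\Box$\medskip}

\title{Overloaded nonstationary queues:\\ Failure and rates of weak ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study overloaded birth and death queues with intensities $\lambda_na(t)$, $\mu_nb(t)$, where $\lambda_n,\mu_n$ have positive limits and $a,b$ are asymptotically periodic. Such a queue never forgets its initial state exponentially fast. It can do so at the rate $\exp(-t^\zeta)$, for any given $\zeta<1$, and it can also remember the initial state forever. For commensurable periods and regularly varying bounds on the deviations from the limiting periodic queue, an integral test on the product of these bounds decides exactly when weak ergodicity is guaranteed.
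\end{abstract}

\section{Introduction}

A queue with time-dependent intensities usually has no stationary distribution. Convergence to equilibrium is then replaced by weak ergodicity: the $l_1$-distance $d_{ij}(t)$ between the distributions at time $t$ of queues started from states $i$ and $j$ tends to zero. For birth and death processes (BDPs) the standard way to estimate this distance is the logarithmic norm method \cite{Z}.

Granovsky and Zeifman \cite{GZ} applied the method to intensities $\lambda_na(t)$, $\mu_nb(t)$, where $\lambda_n,\mu_n$ have positive limits and $a,b$ are asymptotically periodic. Their Theorem 1 gives an exponential bound on $d_{ij}$. Its main hypotheses are that the queue is underloaded and that $\mu_n/\lambda_{n-1}$ is nondecreasing. For overloaded queues their Theorem 4 gives exponential null-ergodicity, which does not bound $d_{ij}$, although they remark that a null-ergodic BDP can be weakly ergodic. Later estimates of this kind, such as \cite{ZL,ZK}, concern queues that have a limiting regime.

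This paper determines how much of their Theorem 1 survives in overload. Suppose, for instance, that the periods are commensurable, that $\lambda_n,\mu_n$ approach their limits at the rate $O(n^{-\alpha})$, and that $a,b$ approach periodic functions at the rate $O(t^{-\beta})$, with $\alpha,\beta>0$. Only the sum $\gamma=\alpha+\beta$ matters. For $i\ne j$:
\begin{itemize}
\item If $\gamma>1/2$, then $d_{ij}(t)$ has the exact order $t^{-1/2}$.
\item If $\gamma=1/2$, then $d_{ij}(t)=O(t^{-c})$ for some $c>0$, but no single $c$ serves all such queues.
\item If $\gamma<1/2$, then $d_{ij}(t)$ need not tend to zero. It is always at least $\exp(-Ct^{1-2\gamma})$, and the exponent $1-2\gamma$ cannot be lowered.
\end{itemize}
On a finer scale, failure becomes possible when the product of the two rates reaches the order $\sqrt{\log\log t/t}$. The reason is that an overloaded queue grows linearly. It therefore meets an oscillation in $n$ as an oscillation in time, which can resonate with $a$ and $b$.

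For homogeneous BDPs, loss of memory without ergodicity was studied by R\"osler \cite{R} and Lindvall \cite{L}, and we use the classical independent coupling. Walks carried by a travelling wave appear in Examples 3.5 and 4.5 of \cite{ABGK}, where the amplitude of the wave does not decay. Menshikov and Volkov \cite{MV} found a threshold for recurrence of walks whose drift is a product of powers of position and time. The locking mechanism in our examples is known as autoresonance; see \cite{S} for noisy oscillators with decaying forcing. Our two integral conditions are analogues of the Kolmogorov--Petrovsky test and of Uchiyama's condition \cite{U} for Brownian motion with a moving boundary. I know of no earlier threshold for weak ergodicity of the overloaded queues of \cite{GZ}.

\section{Preliminaries}

Let $X(t)$ be a BDP on $\{0,1,\ldots\}$ with birth intensities $\lambda_na(t)$ and death intensities $\mu_nb(t)$. As in \cite{GZ}, $\mu_0=0$, all other $\lambda_n,\mu_n$ are positive, $\lambda_n\to\lambda>0$, $\mu_n\to\mu>0$, and
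\[
a=a_1+a_2,\qquad b=b_1+b_2,\qquad |a_2(t)|+|b_2(t)|\to0 .
\]
The functions $a,b,a_1,b_1$ are nonnegative and locally integrable, and $a_1,b_1$ are periodic with means $a_m,b_m$.

We call $(\lambda,\mu,a_1,b_1)$ the {\it base}. Throughout the paper the base is {\it overloaded}: $\lambda a_m>\mu b_m$. The periods are {\it commensurable} if $a_1,b_1$ have a common period, as they do when one of them is constant. A linear change of time affects none of our statements, so we assume
\[
\lambda a_m-\mu b_m=1 .
\]

Put $d_{ij}(t)=\sum_n|p_{in}(0,t)-p_{jn}(0,t)|$, where $p_{in}(0,t)$ are the transition probabilities. This function is nonincreasing. The BDP is weakly ergodic if and only if $d_{ij}(t)\to0$ for all $i,j$.

\begin{definition}
Let $\eps,\eta$ be positive nonincreasing functions on $[0,\infty)$ that tend to zero and vary regularly at infinity. The class ${\cal C}(\eps,\eta)$ consists of the BDPs with the given base for which
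\[
|\lambda_n-\lambda|+|\mu_n-\mu|=O(\eps(n)),\qquad |a_2(t)|+|b_2(t)|=O(\eta(t))
\]
as $n,t\to\infty$. We put $\delta=\eps\eta$ and define $\gamma\ge0$ by $\delta(2t)/\delta(t)\to2^{-\gamma}$.
\end{definition}

The letters $c,C$ denote positive constants that may change from line to line and do not depend on time. Put $t_k=2^k$ and $\omega=1+a+b+a_1+b_1$. We have $\int_s^{s+1}\omega\le C$, and $\int_s^ta\ge c(t-s)$ once $t-s$ exceeds a constant $T_0\ge1$. Hence, given the past, the number of jumps in an interval of length $L\ge1$ is dominated by a Poisson variable with mean $CL$. Also, for nonincreasing $f\ge0$,
\begin{equation}\label{om}
\int_s^t\omega f\le C\Big(f(s)+\int_s^tf\Big).
\end{equation}

We first record that the queue grows linearly.

\begin{lemma}
For $t\ge s$ and $n\ge s$,
\[
\Pr\big(X(x)<x/2\ \mbox{for some}\ x\ge t\mid X(s)=n\big)\le Ce^{-ct}.
\]
\end{lemma}

\pf Choose $\lambda'<\lambda$ and $\mu'>\mu$ with $\lambda'a_m-\mu'b_m>7/8$. Choose $n_1$ such that $\lambda_n\ge\lambda'$ and $\mu_n\le\mu'$ for $n\ge n_1$. While $X\ge n_1$, its increments dominate those of a walk $\xi$ on the integers with intensities $\lambda'a,\mu'b$.

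For small $\theta>0$ we have $\E e^{-\theta(\xi(t)-\xi(s))}\le C$ for all $s\le t$. By the maximal inequality for the exponential martingale, $\xi$ ever falls to $\xi(s)-x$ with probability at most $Ce^{-\theta x}$. So from some fixed level, $X$ never returns below $n_1$ with probability at least $1/2$. From any lower state and at any time, this level is reached within time $T_0$ with probability bounded below. Therefore $\E[\int_s^\infty\omega1_{\{X<n_1\}}\mid X(s)]\le C$, and for a large fixed $L$
\[
\E[X(s+L)-X(s)\mid X(s)]\ge\int_s^{s+L}(\lambda'a-\mu'b)-C\ge 3L/4 .
\]
The Poisson bound now gives $\E[e^{-\theta(X(s+L)-X(s))}\mid X(s)]\le e^{-2\theta L/3}$ for small $\theta$. At the times $x=s+kL$ it follows that $\Pr(X(x)\le 3x/5)\le e^{-\theta x/15}$. More than $x/10-L/2$ jumps occur in $[x,x+L]$ with probability at most $Ce^{-x}$. Summation over $k$ completes the proof. \qed

The next lemma supplies weights like the $d_n$ of \cite{GZ}, but depending on time. They cancel the state dependence in the periodic part of the intensities. Only the product of the two deviations remains.

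\begin{lemma}
Let $X\in{\cal C}(\eps,\eta)$ have commensurable periods. There are absolutely continuous functions $G_n(t)\in[1/2,3/2]$ such that the drift of $H(n,t)=\sum_{0\le k<n}G_k(t)$ has the form
\[
\partial_tH(n,t)+a\lambda_nG_n-b\mu_nG_{n-1}=\kappa(t)+r(n,t),
\]
where
\begin{equation}\label{r}
|r(n,t)|\le C\omega(t)\big(\delta(t)+1_{\{n<t/2\}}\big).
\end{equation}
For arbitrary periods the same holds with $\eps$ in place of $\delta$.
\end{lemma}

\pf For the last assertion take $G_n\equiv1$ and $\kappa=\lambda a-\mu b$.

Now let $T$ be a common period. Let ${\cal B}$ be the space of two-sided sequences with the norm $\sup_n|g_n|/\eps(|n|)$, and let $(\Sigma g)_n=g_{n+1}$. Since $\eps(x)\le C\eps(2x+1)$, we have $\|\Sigma^k\|\le C(1+|k|)^C$ for all integers $k$. Put
\[
\Lambda(t)=\lambda a_1(t)(\Sigma-I)+\mu b_1(t)(\Sigma^{-1}-I),
\]
\[
\Psi(z)=T\big(\lambda a_m(z-1)+\mu b_m(z^{-1}-1)\big),\qquad \chi(z)=\frac{z-1}{1-e^{\Psi(z)}} .
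\]
On the unit circle ${\rm Re}\,\Psi<0$ except at $z=1$, and $\Psi'(1)=T\ne0$. Thus $\chi$ is analytic near the circle. Its Laurent coefficients decay exponentially, so $\chi(\Sigma)$ is bounded on ${\cal B}$.

For a continuous $T$-periodic function $g$ with values in ${\cal B}$ put
\[
F_n=1_{\{n\ge n_0\}}\big[a_1(\lambda_n-\lambda)(1+g_n)-b_1(\mu_n-\mu)(1+g_{n-1})\big].
\]
Then $F(t)\in{\cal B}$, and the map sending $g$ to
\[
t\mapsto\int_t^{t+T}\exp\Big(\int_t^s\Lambda\Big)\chi(\Sigma)F(s)\,ds
\]
preserves the space of such functions. Its Lipschitz constant in the uniform norm is $O(\eps(n_0))$, so for large $n_0$ it has a fixed point $g$. All the operators commute, and differentiation gives $g'+\Lambda g+(\Sigma-I)F=0$. In terms of $\Phi_n=a_1\lambda_n(1+g_n)-b_1\mu_n(1+g_{n-1})$ this reads
\begin{equation}\label{flux}
g_n'+\Phi_{n+1}-\Phi_n=0,\qquad n\ge n_0 .
\end{equation}

Choose $n_1\ge n_0$ with $|g_n|\le1/2$ for $n\ge n_1$. Put $G_n=1+g_n$ for these $n$ and $G_n=1$ otherwise. By (\ref{flux}), $\partial_tH(n,t)+\Phi_n=\Phi_{n_1}$ for $n>n_1$. With $\kappa=\Phi_{n_1}+\lambda a_2-\mu b_2$ we obtain
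\[
r(n,t)=a_2(\lambda_nG_n-\lambda)-b_2(\mu_nG_{n-1}-\mu),\qquad n>n_1 .
\]
For large $t$ this is $O(\eps(n)\eta(t))$. Moreover $|r|\le C\omega$ for all $n,t$. Since $\eps(t/2)\le C\eps(t)$, (\ref{r}) follows. \qed

Start independent copies $X,X'$ at a time $s_0$ from states with $s_0\le X(s_0)<X'(s_0)$. Let $\tau$ be their first meeting time and $q(t)=\Pr(\tau>t)$. The copies stay ordered up to $\tau$, and gluing them after $\tau$ gives an ordered coupling. For $s_0=0$ and initial states $i<j$ we thus have
\begin{equation}\label{coup}
d_{ij}(t)\le2q(t),\qquad d_{ij}(t)\sup|f|\ge\E[f(X'(t))-f(X(t));\tau>t]
\end{equation}
for every bounded $f$. Put
\[
Z(t)=\big(H(X'(t),t)-H(X(t),t)\big)1_{\{\tau>t\}},\qquad z(t)=\E Z(t).
\]
Then
\begin{equation}\label{Z}
Z(t)=Z(s_0)+M(t\wedge\tau)+\int_{s_0}^{t\wedge\tau}\big(r(X',x)-r(X,x)\big)dx .
\end{equation}
Here $M$ is the difference of the martingale parts for the two independent copies. Its jumps are at most $3/2$ in size, and $ca\,dt\le d\langle M\rangle\le C\omega\,dt$. By (\ref{r}) and Lemma 1, for $s_0\le s\le t$,
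\begin{equation}\label{R}
R(s,t):=\E\int_s^t|r(X',x)-r(X,x)|1_{\{\tau>x\}}dx\le C\int_s^t\omega\delta q+Ce^{-cs}.
\end{equation}
Note that $|z(t)-z(s)|\le R(s,t)$.

\begin{lemma}
Put $J(s,t)=\delta(s)+\int_s^t\delta(x)(1+x-s)^{-1/2}dx$. Then
\[
q(t)\le C\,\frac{z(s)+R(s,t)}{\sqrt{1+t-s}},\qquad z(s)+R(s,t)\le\big(z(s)+Ce^{-cs}\big)e^{CJ(s,t)} .
\]
The constants do not depend on $s_0$ or on the initial states.
\end{lemma}

\pf For $t-s\le T_0$ the first inequality follows from $q(s)\le2z(s)$. Otherwise put $\rho=\sqrt{t-s}$ and $\phi(y)=1-e^{-y/\rho}$. For $|h|\le3/2$,
\[
\phi(y+h)-\phi(y)-h\phi'(y)\le-ch^2\rho^{-2}(1-\phi(y)).
\]
Dynkin's formula therefore shows that each of the quantities
\[
\sup_{s\le x\le t}\E\phi(Z(x)),\qquad \frac c{\rho^2}\int_s^ta(x)\E[1-\phi(Z(x));\tau>x]\,dx
\]
is at most $(z(s)+R(s,t))/\rho$. Now integrate
\[
q(t)\le q(x)=\E\phi(Z(x))+\E[1-\phi(Z(x));\tau>x]
\]
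against $a(x)dx$ and use $\int_s^ta\ge c\rho^2$. This proves the first inequality. Substituting it in (\ref{R}) and applying Gronwall's lemma and (\ref{om}) gives the second. \qed

Section 3 derives from these lemmas bounds valid for every BDP of the class. Section 4 constructs queues that show the sharpness of the bounds. Section 5 treats the $M_t/M_t/S$ queue.

\section{Overloaded BDPs}

For $K>0$ put
\[
I_K(t)=\int_1^t\exp\big(-K(1+x\delta(x)^2)\big)\,\frac{dx}x .
\]

\begin{theorem}
Let the base be overloaded with commensurable periods, let $X\in{\cal C}(\eps,\eta)$, and let $i\ne j$. The following bounds hold for $t\ge1$.

\noindent(i) For some $K$ depending on the BDP, $d_{ij}(t)\le Ce^{-I_K(t)}$.

\noindent(ii) If $\int_1^\infty\delta(x)x^{-1/2}dx<\infty$, then $ct^{-1/2}\le d_{ij}(t)\le Ct^{-1/2}$.

\noindent(iii) If $\gamma<1/2$, then $d_{ij}(t)\ge\exp(-Ct\delta(t)^2)$.

\noindent For arbitrary periods the statements hold with $\delta$ replaced by $\eps$ everywhere, including the definitions of $\gamma$ and $I_K$.
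\end{theorem}

\pf The periods enter only through (\ref{r}), so one proof covers both cases. Let $i<j$.

(i) Take $s_0=0$ and put
\[
h_k=1+\sqrt{t_k}\,\delta(t_k),\qquad q_k=q(t_k),\qquad x_k=\frac{z(t_k)}{h_k\sqrt{t_k}} .
\]
Regular variation gives $\liminf h_{k+1}/h_k\ge1$ (if $\gamma>1/2$, then $h_k\to1$). Since $2^{-1/2}<3/4$, (\ref{R}) yields, for large $k$ and some $C_1\ge1$,
\begin{equation}\label{rec1}
x_{k+1}\le\tfrac34x_k+C_1q_k+Ce^{-ct_k}.
\end{equation}

An increment of $M$ over a time $L\ge T_0$ has conditional variance at least $cL$. By Burkholder's inequality and the Poisson bound, its conditional fourth moment is at most $CL^2$. Its mean is zero, so by the H\"older and Paley--Zygmund inequalities it is below $-c_1\sqrt L$ with conditional probability at least $c_1$.

Divide $[t_k,t_{k+1}]$ into $\lceil Ah_k^2\rceil=o(t_k)$ equal parts and apply this to each part. We find that $M$ falls by at least $c_1h_k\sqrt{At_k}$ with conditional probability at least $\pi_k=\exp(-K'h_k^2)$. Here $K'$ depends on $A$, and we take it so large that $\pi_k\le1/4$.

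If both copies stay above the line $t/2$, the integral in (\ref{Z}) changes on this interval by at most $Ch_k\sqrt{t_k}$. For large fixed $A$, the fall of $M$ then forces a meeting whenever $Z(t_k)\le16C_1h_k\sqrt{t_k}$. Markov's inequality and Lemma 1 give
\begin{equation}\label{rec2}
q_{k+1}\le(1-\pi_k)q_k+\frac{\pi_kx_k}{16C_1}+Ce^{-ct_k}.
\end{equation}

From some index $k_1$ on, the last terms in (\ref{rec1}) and (\ref{rec2}) are at most $2^{-k}\pi_k/4$. Put $\bar q_{k_1}=1+x_{k_1}$ and $\bar q_{k+1}=(1-\pi_k/4)\bar q_k$, so that $\bar q_k\ge2^{-k}$. Induction in (\ref{rec1}) and (\ref{rec2}) gives $q_k\le\bar q_k$ and $x_k\le8C_1\bar q_k$. For large $K$ we have $I_K(t_{k+1})-I_K(t_k)\le\pi_k/4$ for all $k$. By (\ref{coup}), this proves (i).

(ii) Here $J(0,\infty)<\infty$, so the upper bound follows from Lemma 3.

For the lower bounds in (ii) and (iii) fix a large integer $s_0$. With positive probability, copies started from $i,j$ are in the states $s_0,s_0+1$ at time $s_0$ and have not met. So for nondecreasing $f$ the second inequality in (\ref{coup}) holds, up to a constant factor, for the pair started from these states at time $s_0$. We use this pair from now on. It has $1/2\le z(s_0)\le3/2$. Since $d_{ij}$ is nonincreasing, it suffices to consider large $t$.

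The hypothesis of (ii) implies $\sqrt s\,\delta(s)\to0$ and $J(s,\infty)\to0$. By Lemma 3 we can choose $s_0$ with $R(s_0,\infty)\le1/4$. Then $z(t)\ge1/4$ and $\E(t\wedge\tau)\le C\sqrt t$.

Put $U(t)=H(X(t),t)-\int_{s_0}^t\kappa$, and define $U'$ in the same way. The martingale part of $U(t\wedge\tau)$ has second moment at most $C\E(t\wedge\tau)$. By (\ref{r}) and Lemma 1, its drift part is bounded by $C\sqrt{t\wedge\tau}$ plus a square integrable variable that does not depend on $t$. Hence
\[
\E[U(t)^2+U'(t)^2;\tau>t]\le C_2\sqrt t .
\]
Let $f(n)$ be $H(n,t)-\int_{s_0}^t\kappa$ truncated at $\pm8C_2\sqrt t$. Truncation changes a number $y$ by at most $y^2/(8C_2\sqrt t)$. Thus the expectation in (\ref{coup}) is at least $z(t)-1/8\ge1/8$, and $d_{ij}(t)\ge ct^{-1/2}$.

(iii) Put $s_{k+1}=s_k+c_0\delta(s_k)^{-2}$. Then $J(s_k,s_{k+1})\le\delta(s_0)+2\sqrt{c_0}$. For small $c_0$ and large $s_0$, Lemma 3 gives
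\[
z(t)\ge\tfrac12z(s_k)-Ce^{-cs_k},\qquad s_k\le t\le s_{k+1}.
\]
For the same $t$ and large $s_0$, iteration yields
\[
2^{k+1}z(t)\ge\tfrac12-C\sum_{l\ge0}2^{l+1}e^{-cs_l}\ge\tfrac14 .
\]
Since $t\delta(t)^2\to\infty$, we may assume $s_{l+1}\le2s_l$, so that $\int_{s_l}^{s_{l+1}}\delta^2\ge c$. Therefore $k\le C\int_0^t\delta^2\le Ct\delta(t)^2$, by Karamata's theorem and $2\gamma<1$.

Take $f(n)=\min(n,C_3t)$ with $C_3$ large. By the Poisson bound, the expectation in (\ref{coup}) is at least $\frac23z(t)-Ce^{-t}$. The function $t\delta(t)^2$ grows faster than $\log t$ and more slowly than $t$, so (iii) follows. \qed

\begin{corollary}
Let $X$ be any overloaded BDP of Section 2 and let $i\ne j$. Then $t^{-1}\log d_{ij}(t)\to0$. If $a,b$ are periodic with a common period, then $d_{ij}(t)$ has the exact order $t^{-1/2}$, however slowly $\lambda_n,\mu_n$ converge.
\end{corollary}

\pf Put $\eps=1/k$ on $[n_k,n_{k+1})$, where $n_1=0$ and $n_k$ grows fast enough. Then $\eps$ varies slowly and $|\lambda_n-\lambda|+|\mu_n-\mu|=O(\eps(n))$. Choose $\eta$ in the same way. The first claim follows from (iii) for arbitrary periods. For the second apply (ii) with $\eta=(1+t)^{-1}$. \qed

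\begin{remark}
{\rm Condition a) of Theorem 1 in \cite{GZ} says that $\mu_n/\lambda_{n-1}$ is nondecreasing. In overload it implies $d_{ij}(t)\le Ct^{-1/2}$ for any periods. Indeed, $H(n)=\sum_{k<n}1/\lambda_k$ has increments bounded above and below, and its drift $a-b\mu_n/\lambda_{n-1}$ is nonincreasing in $n$. So $Z$ is a supermartingale, and the proof of the first inequality of Lemma 3 applies with $R$ replaced by $0$.}
\end{remark}

\section{A queue with oscillating intensities}

\begin{theorem}
Let the base be overloaded, with arbitrary periods.

\noindent(i) If $\liminf t\delta(t)^2>0$, then for every $K$ there is a BDP in ${\cal C}(\eps,\eta)$ with
\[
d_{ij}(t)\ge c_{ij}e^{-I_K(t)},\qquad i\ne j,\quad t\ge1 .
\]
(ii) If $\gamma<1/2$, then for every $\zeta\in(0,1)$ there is a BDP in ${\cal C}(\eps,\eta)$ with
\[
d_{ij}(t)\le C_{ij}\exp\big(-(t\delta(t)^2)^\zeta\big),\qquad i\ne j,\quad t\ge1 .
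\]
\end{theorem}

Both examples have the form
\[
\lambda_n=\lambda+b_mu(n),\quad \mu_n=\mu+a_mu(n)\ \ (n\ge1),\quad a=a_1+\mu w,\quad b=b_1+\lambda w,
\]
with $\lambda_0=\lambda$ and $w\ge0$. For $n\ge1$ the drift is
\[
\lambda_na-\mu_nb=1+\varphi'(t)+u(n)\psi'(t)-u(n)w(t).
\]
Here $\varphi=\int_0^t(\lambda a_1-\mu b_1-1)$ and $\psi=\int_0^t(b_ma_1-a_mb_1)$ are bounded. Put $Y(t)=X(t)-t$, and let $M$ now denote the martingale part of $X$. Integration by parts shows that, as long as $X\ge1$,
\begin{equation}\label{Y}
\begin{gathered}
Y(t)=Y(s)-\int_s^tu(X)w+N(s,t),\\
|N(s,t)-M(t)+M(s)|\le C+CV(s,t),
\end{gathered}
\end{equation}
where $V(s,t)$ is the total variation of $u(X(\cdot))$ on $[s,t]$.

Fix $A\ge1$ and put
\[
\eps_k=\eps(t_k),\qquad \delta_k=\frac4{\pi\lceil1/(A\delta(t_k))\rceil}\sim\frac4\pi A\delta(t_k).
\]
The sequence $\delta_k$ is nonincreasing. We call $[t_k,t_{k+1}]$ block $k$. A {\it stage} of width $\ell\ge1/\delta_k$ is a subinterval $[s,s+4\ell/\delta_k)$ of block $k$ on which
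\[
u(x)=\eps_k\sin\frac{x-s}\ell,\qquad w(x)=\frac{\delta_k}{\eps_k}\Big(1\pm\cos\frac{x-s}\ell\Big).
\]
The same interval thus serves as a set of states for $u$ and as a set of times for $w$. The stage is {\it squeezing} for the sign $+$ and {\it stretching} for the sign $-$.

We place disjoint stages in the blocks $k\ge k_0$ and put $u=w=0$ elsewhere. For large $k_0$ any such arrangement gives a BDP in ${\cal C}(\eps,\eta)$. Since $4/\delta_k$ is a multiple of $\pi$, the function $u$ is continuous, and
\begin{equation}\label{u}
|u|\le C\eps_k,\qquad|u'|\le C\eps_k\delta_k\qquad\mbox{on }[t_k/2,\infty).
\end{equation}

\begin{lemma}
There are $c_*>0$ and $C_*\ge1$, independent of $A$ and of the arrangement, such that the following holds for $k\ge k_0$ if $k_0=k_0(A)$ is large. The probabilities are conditional on $X(s)$.

\noindent(a) Let $[s,s+\theta/\delta_k^2]$ lie in block $k$, with $\theta\ge1$ and $|Y(s)|\le t_k/4$. With probability at least $1-C_*e^{-c_*\theta}$, we have $|Y(t)-Y(s)|\le C_*\theta/\delta_k$ throughout this interval.

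\noindent(b) Let $[s,s')$ be a stage of width $\ell$ in block $k$. Each of the following implications holds with probability at least $1-C_*e^{-c_*\delta_k\ell}$. For a squeezing stage,
\[
|Y(s)|\le\ell\ \Rightarrow\ |Y(s')|\le\ell/2 .
\]
For a stretching stage,
\[
Y(s)\ge\ell\ \Rightarrow\ Y(s')\ge2\ell,\qquad Y(s)\le-\ell\ \Rightarrow\ Y(s')\le-2\ell .
\]
\end{lemma}

\pf (a) Put $\sigma=10^{-4}$. We use the Poisson bound and Bernstein's inequality for martingales with bounded jumps. Outside an event of probability $Ce^{-c\theta}$, the interval contains at most $C\theta/\delta_k^2$ jumps and $|M(t)-M(s)|\le\sigma\theta/(2\delta_k)$ on it. As long as $X\ge t_k/2$, (\ref{Y}) and (\ref{u}) then give, for large $k$,
\begin{equation}\label{good}
|u(X)w|\le C\delta_k,\qquad|N(s,t)|\le\frac{\sigma\theta}{2\delta_k}+C+\frac{C\eps_k\theta}{\delta_k}\le\frac{\sigma\theta}{\delta_k}.
\end{equation}
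Thus $|Y(t)-Y(s)|\le C\theta/\delta_k\le C\delta_kt_k=o(t_k)$. In particular $X$ does not reach $t_k/2$, and the bounds hold on the whole interval.

(b) A BDP is stochastically monotone in its initial state, so we may assume $|Y(s)|\le2\ell$. Work on the event in (a) with $\theta=4\delta_k\ell$. There $|Y|\le C\ell$ and $|N|\le4\sigma\ell$. Put
\[
x=(t-s)/\ell,\qquad y=(Y(t)-N(s,t))/\ell .
\]
By (\ref{good}), $|\ell\,dy/dt|\le C\delta_k$. Unless $t$ is within $C\ell$ of an end of the stage, the state $X(t)=t+Y(t)$ belongs to $[s,s')$. For these $t$, up to an error of at most $8\sigma\delta_k$,
\begin{align*}
\ell\frac{dy}{dt}&=-\delta_k\sin(x+y)(1\pm\cos x)\\
&=\mp\frac{\delta_k}2\sin y-\delta_k\sin(x+y)\mp\frac{\delta_k}2\sin(2x+y).
\end{align*}
For $p=1,2$ we have $\ell\frac d{dt}\cos(px+y)=-(p+O(\delta_k))\sin(px+y)$. So the integral of $\sin(px+y)$ over any subinterval of the stage is $O(\ell)$. In the time $\rho=\delta_k(t-s)/(4\ell)\in[0,1]$ we obtain
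\[
\Big|y(\rho)-y(0)\pm2\int_0^\rho\sin y\Big|\le32\sigma+O(\delta_k)\le0.01 .
\]
By Gronwall's lemma, $Y(s')/\ell$ is within $0.1$ of the value at time $1$ of the solution of $\dot y=\mp2\sin y$ started from $Y(s)/\ell$. This flow multiplies $\tan(y/2)$ by $e^{\mp2}$. With the upper sign it maps $[-1,1]$ into $[-0.15,0.15]$. With the lower sign it maps $[1,2]$ into $[2.6,\pi]$, and it is odd. This proves (b). \qed

\noindent{\bf Proof of Theorem 2(i).} Make every block $k\ge k_0$ a single stretching stage, of width $\ell_k=\delta_kt_k/4$. Put $\pi_k=C_*\exp(-c_*\delta_k^2t_k/4)$. Since $\liminf t\delta(t)^2>0$, we can choose $A$ and then $k_0$ so that, for $k\ge k_0$,
\[
\ell_k\ge1/\delta_k,\qquad \pi_k\le1/4,\qquad 4\pi_k\le I_K(t_{k+1})-I_K(t_k).
\]

Use the ordered coupling started from $i<j$. Choose $k_1\ge k_0$ with $i\le t_{k_1}-\ell_{k_1}$. The event
\[
\Omega_k=\{Y(t_k)\le-\ell_k,\ Y'(t_k)\ge\ell_k\}
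\]
has positive probability for $k=k_1$, because $X$ may stay at $i$ while $X'$ has only births. Since $\ell_{k+1}\le2\ell_k$, Lemma 4(b) gives
\[
\Pr(\Omega_{k+1})\ge(1-2\pi_k)\Pr(\Omega_k)\ge e^{-4\pi_k}\Pr(\Omega_k).
\]
Taking for $f$ in (\ref{coup}) the indicator of $(t_k,\infty)$, we get $d_{ij}(t_k)\ge\Pr(\Omega_k)\ge ce^{-I_K(t_k)}$. Monotonicity of $d_{ij}$ extends this to all $t\ge1$. \qed

\noindent{\bf Proof of Theorem 2(ii).} Wide squeezing stages are reliable but leave the copies far apart. Narrow stages bring them close but fail more often. We nest the stages, so that the wide ones repair the failures of the narrow ones.

{\it Step 1: nested stages.} Take $A=1$. In block $k$ measure distances in units of $1/\delta_k$ and times in units of $1/\delta_k^2$. A stage of width $L$ then lasts $4L$ and fails with probability at most $C_*e^{-c_*L}$.

Fix an integer $p\ge2$ and a constant $B\ge1$, to be chosen independently of $p$. Let $Q$ be the least power of $2$ with $Q\ge100(1+C_*)Bp$, and put $L_n=BpQ^n$. Define sequences of stages $\Pi_n$ as follows.
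\begin{itemize}
\item $\Pi_0$ is an interval of length $100L_0^2$ without stages.
\item $\Pi_n$ consists of $p$ consecutive rounds. A round is made of squeezing stages of widths $L_n,L_n/2,\ldots,2L_{n-1}$, followed by $\Pi_{n-1}$.
\end{itemize}
The duration $\theta_n$ of $\Pi_n$ satisfies $\theta_n\le p(8L_n+\theta_{n-1})$. By induction,
\[
L_n\le\theta_n\le100BpL_n .
\]
Consider independent copies with $|Y|,|Y'|\le L_n$ at the start of an occurrence of $\Pi_n$. Let $f_n$ be the supremum, over occurrences and starting states, of the probability that they do not meet during it. We claim that, for large $k_0$,
\begin{equation}\label{fn}
f_n\le\tfrac12\exp(-p^n).
\end{equation}

During $\Pi_0$ we have $w=0$. Let $k\to\infty$ with $p$ fixed. The number of jumps during $\Pi_0$ is $O(\delta_k^{-2})=o(t_k)$ with probability tending to one. So by (\ref{Y}) and (\ref{u}), the rescaled increment of $X'-X$ differs from that of $M'-M$ by $o(1)$, uniformly on $\Pi_0$, in probability.

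The rescaled martingale has jumps $\pm\delta_k$, and its predictable variation tends to $v$ times the elapsed time, where $v=2(\lambda a_m+\mu b_m)\ge2$. By the martingale central limit theorem \cite[Theorem 7.1.4]{EK} it converges to a Brownian motion with variance parameter $v$. This holds along any choice of arrangements, occurrences and starting states. The limit stays above $-2L_0$ for a time $100L_0^2$ with probability at most $4/\sqrt{200\pi v}<1/6$. Since $1/6<1/(2e)$, (\ref{fn}) holds for $n=0$.

Suppose that a round of $\Pi_n$ starts with $|Y|\le L_n$. By Lemma 4(b), its squeezing stages lead to $|Y|\le L_{n-1}$. By Lemma 4(a), the round ends with $|Y|\le L_{n-1}+C_*\theta_{n-1}\le L_n$. The probability that one of these steps fails is at most
\[
C_*\sum_{l\ge0}\exp(-c_*2^lL_{n-1})\le Ce^{-c_*L_{n-1}} .
\]
If no step fails for either copy, the copies have $p$ successive trials to meet. Each trial fails with conditional probability at most $f_{n-1}$. Hence
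\[
f_n\le f_{n-1}^p+Cpe^{-c_*L_{n-1}} .
\]
Since $L_{n-1}\ge Bp^n$, the last term is at most $\frac14\exp(-p^n)$ for a large $B$ that does not depend on $p$ or $n$. Now (\ref{fn}) follows by induction.

{\it Step 2: the arrangement.} Return to the original units. Let $\nu$ be a large integer. In every block $k\ge k_0$ with $k$ divisible by $\nu$, place $\Pi_{n(k)}$ at the start of the block. Here $n(k)$ is the largest $n$ with $100BpL_n\le\delta_k^2t_k$, so that
\begin{equation}\label{Ln}
L_{n(k)}\ge Q^{-2}\delta_k^2t_k .
\end{equation}
There are no other stages.

Take such a $k$ and put $D=\delta_kt_k$. We show that, for any fixed initial state and large $k$,
\begin{equation}\label{cap}
\Pr\big(|Y(t_k)|>Q^{-2}D\big)\le C\exp(-c\delta_k^2t_k).
\end{equation}
Let $s=\sigma D$, where $\sigma>0$ is now a small constant. By Lemma 1, the Poisson bound and Bernstein's inequality, the following hold outside an event of the probability allowed in (\ref{cap}):
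\begin{itemize}
\item for all $t\ge s$, $X(t)\ge t/2$ and there are at most $Ct$ jumps in $[0,t]$;
\item $|M(t_k)-M(s)|\le\sigma D$.
\end{itemize}
The ratio $\delta_{l+1}t_{l+1}/(\delta_lt_l)$ tends to $2^{1-\gamma}>\sqrt2$. So (\ref{u}) gives
\[
V(s,t_k)\le C\sum_{l<k}\eps_l\delta_lt_l=o(D),\qquad \int_s^{t_k}|u(X)|w\le C\sum_{l\le k-\nu}\delta_lt_l\le C2^{-\nu/2}D .
\]
Also $|Y(s)|\le X(0)+C\sigma D$. By (\ref{Y}), $|Y(t_k)|\le C(\sigma+2^{-\nu/2})D+o(D)$, where $C$ does not depend on $\sigma$ or $\nu$. Taking $\sigma$ small and $\nu$ large proves (\ref{cap}).

By (\ref{coup}), (\ref{fn}), (\ref{Ln}) and (\ref{cap}),
\[
d_{ij}(t_{k+1})\le Ce^{-c\delta_k^2t_k}+e^{-p^{n(k)}}\le C\exp\big(-c(\delta_k^2t_k)^{\log p/\log Q}\big).
\]
The ratio $Q/p$ is bounded, so we can choose $p$ with $\log p/\log Q>\zeta$. On $[t_{k+1},t_{k+\nu+1}]$ we have $d_{ij}(t)\le d_{ij}(t_{k+1})$ and $t\delta(t)^2\le C\delta_k^2t_k$. This completes the proof. \qed

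\begin{corollary}
Let the base be overloaded with commensurable periods. All BDPs in ${\cal C}(\eps,\eta)$ are weakly ergodic if and only if
\[
\int_1^\infty\exp\big(-Kt\,\eps(t)^2\eta(t)^2\big)\,\frac{dt}t=\infty\qquad\mbox{for every }K>0 .
\]
In particular, this holds if $\eps\eta=o(\sqrt{\log\log t/t})$, and fails if $\eps\eta\ge c\sqrt{\log\log t/t}$ for large $t$.
\end{corollary}

\pf Sufficiency is Theorem 1(i). If the integral converges for some $K$, its parts over the blocks tend to zero, so $t\delta(t)^2\to\infty$. Theorem 2(i) then gives a BDP with $\inf_td_{ij}(t)>0$ for all $i\ne j$. \qed

\begin{remark}
{\rm In both examples $\sup|u|$ is as small as we please. So there is $\Delta>1$ with $\lambda a_m>\Delta\mu b_m$ and $\inf_{k\ge1}(\Delta\mu\lambda_{k-1}-\lambda\mu_k)>0$. These are the hypotheses of Theorem 4 in \cite{GZ}, which therefore do not imply weak ergodicity, even for constant $a_1,b_1$. Taking $\eps=\eta=1/\log(2+t)$ in Theorem 2(ii) shows that they also allow $d_{ij}(t)\le C\exp(-t^\zeta)$, for any given $\zeta<1$. Corollary 1 excludes $\zeta=1$.}
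\end{remark}

\begin{remark}
{\rm For incommensurable periods, the condition of Corollary 2 is still necessary, and the same condition with $\eps$ in place of $\eps\eta$ is sufficient. The gap between the two is left open. The critical case $\lambda a_m=\mu b_m$ is not treated here.}
\end{remark}

\section{$M_t/M_t/S$ queue}

Here $\lambda_n=1$ and $\mu_n=\min(n,S)$. For the overloaded queue, \cite{GZ} bounds each state probability by an exponentially decaying function. The distance between two solutions decays much more slowly.

\begin{proposition}
Let $a,b$ be asymptotically periodic with arbitrary periods, and let $a_m>Sb_m$. Then for $i\ne j$
\[
ct^{-1/2}\le d_{ij}(t)\le Ct^{-1/2},\qquad t\ge1 .
\]
\end{proposition}

\pf The rates are constant for $n\ge S$. Apply Theorem 1(ii) for arbitrary periods with $\eps=(1+t)^{-1}$. \qed

\end{document}
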